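# A Short Proof of the Pollard–Haussler Uniform Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem in Haussler's decision theoretic generalization of the PAC model concerns a permissible class of functions with values in $[0,M]$ and a sample of independent, identically distributed examples. It bounds, in terms of random $L^1$ covering numbers, the probability that some empirical mean is far from the true mean in a relative sense. We give a short proof of the whole theorem, including the truncation inside the expectation and the sharper bound for classes with finite restrictions. The proof uses one product of logistic weights. This product has average exactly 1 under swaps with a second sample, and its reciprocal has small expectation whenever the first sample is misleading. No concentration inequality and no separate argument for small samples is needed. The exponents in Haussler's two bounds improve by factors of four and two.

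# 1 Introduction

A learner that minimizes empirical loss relies on the empirical losses of all its decision rules being close to their expected losses. Haussler [Hau92], building on work of Vapnik and Chervonenkis [VC71] and Pollard [Pol84, Pol95], based his extension of the PAC model on one theorem of this kind, Theorem 3 of [Hau92]. His sample size bounds for classes of finite pseudo dimension and for feedforward neural nets are derived from it. Its proof, in section 10.4 of that paper, has three stages.

1. The true mean is replaced by the mean on a second sample. This takes a relative form of Chebyshev's inequality, the triangle inequality for the relative distance $d_\nu$, and a separate remark for small samples.
2. Examples are swapped at random between the two samples. This takes Hoeffding's inequality and an optimization of the resulting exponent.
3. The class is replaced by a finite cover. This takes an auxiliary pseudo metric, which must then be compared with both $d_\nu$ and the $L^1$ distance.

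We keep the second sample, the swaps and the cover, but we need none of the supporting tools just listed. Two short computations with one product take their place.

## 1.1 The theorem to be proved

Let $P$ be a probability measure on $Z$, and let $\mathbf F$ be a nonempty class of functions from $Z$ into $[0,M]$, where $M>0$. As in [Hau92], we assume that $\mathbf F$ is *permissible*. This measurability condition is recalled in the appendix, and holds for every countable class of measurable functions. For $\vec z=(z_1,\dots,z_n)\in Z^n$ write

$$\widehat{\mathbf E}_{\vec z}(f)=\frac1n\sum_{i=1}^n f(z_i),\qquad f_{|\vec z}=(f(z_1),\dots,f(z_n)),\qquad \mathbf F_{|\vec z}=\{f_{|\vec z}:f\in\mathbf F\}.$$

On $\Re^n$ we use the distance $d_{L^1}(\vec x,\vec y)=\frac1n\sum_i|x_i-y_i|$. For $\epsilon\ge0$, an *$\epsilon$-cover* of $T\subset\Re^n$ is a finite subset of $\Re^n$ that has a point at distance at most $\epsilon$ from each point of $T$. The least size of such a cover is $\mathcal N(\epsilon,T)$, taken to be infinite if there is none. In particular, $\mathcal N(0,T)=|T|$ for finite $T$.

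For $\nu>0$ and $r,s\ge0$ let $d_\nu(r,s)=|r-s|/(\nu+r+s)$. The quantity to be bounded is

$$p(\alpha,\nu,m)=P^m\left\{\vec z\in Z^m:\exists f\in\mathbf F\text{ with }d_\nu\big(\widehat{\mathbf E}_{\vec z}(f),\mathbf E(f)\big)>\alpha\right\}.$$

**Theorem 1** *([Hau92], Theorem 3) Let $\mathbf F$ be a permissible class of functions from $Z$ into $[0,M]$, and let $\nu>0$, $0<\alpha<1$ and $m\ge1$. Then, with $\vec w$ drawn from $P^{2m}$,*

$$p(\alpha,\nu,m)\le2\,\mathbf E\min\left(2\mathcal N(\alpha\nu/8,\mathbf F_{|\vec w})\,e^{-\alpha^2\nu m/8M},\,1\right).$$

*If $\mathbf F_{|\vec w}$ is finite for every $\vec w\in Z^{2m}$, then also*

$$p(\alpha,\nu,m)\le2\,\mathbf E\min\left(2|\mathbf F_{|\vec w}|\,e^{-\alpha^2\nu m/2M},\,1\right).$$

## 1.2 Summary and discussion of the results

Under the same assumptions we prove a single inequality in which the radius $\epsilon$ of the cover is free (Theorem 2). The choices $\epsilon=\alpha\nu/8$ and $\epsilon=0$ give the two parts of Theorem 1. They do so with $8M$ reduced to $2M$ in the first part, $2M$ reduced to $M$ in the second, and the inner factor 2 removed from both (Corollary 1). The version whose covering numbers are taken on $m$ examples, Theorem 2 of [Hau92], follows in a few more lines (Corollary 2).

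The better constants are a byproduct of the shorter argument. We do not claim that they are optimal, or that they are the best available in special cases such as $\{0,1\}$-valued classes.

## 1.3 Overview of methods and earlier work

The idea of comparing two samples and permuting their examples is due to Vapnik and Chervonenkis [VC71], and we use the same pairwise swaps as [Hau92]. Haussler credits the $m$-example form of his inequality to a 1986 manuscript of Pollard (see [Pol95]). The textbook treatment in [GKKW02, Chapter 11] also passes through Chebyshev's and Hoeffding's inequalities. Related relative deviation bounds are given by Anthony and Shawe-Taylor [AST93], Bartlett and Lugosi [BL99], and Cortes, Greenberg and Mohri [CGM13]. In [AST93] and [CGM13] the second sample is introduced by means of a lower bound on the probability that a binomial variable exceeds its mean. Csikós and Mustafa [CM20] obtain sample size bounds for finite set systems from Chernoff's bound, without a second sample.

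The closest earlier arguments introduce the second sample by Jensen's inequality. This is done by Panchenko [Pan03], by Catoni [Cat04] for classification, and most recently by Portier [Por26], whose proof is the simplest we know for inequalities of this family. Portier combines a convexity lemma with the sub-Gaussian bound for random signs, and treats the two directions of deviation separately. His bounds are in terms of worst case shatter coefficients of sets or subgraphs, so they do not contain Theorem 1. The truncation in Theorem 1 is also an obstacle to that method, since a truncated exponential is not convex.

Two other ingredients of our proof are known. First, the treatment of a relative deviation as a linear expression with an offset is familiar from work such as [LRS15]. Second, our weight is a positive statistic divided by its average over a group of permutations. This is a standard way to construct e-values for exchangeability; see Koning [Kon23] and Ramdas and Wang [RW24]. Each factor of the weight is a two-point softmax, or twice a Bradley–Terry probability [BT52]. It can be read as a guess at which member of a pair was the training example, a viewpoint taken by Steinke and Zakynthinou [SZ20].

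The step we have not seen elsewhere is to integrate the *reciprocal* of this weight over the second sample. That integral factors, and the condition $d_\nu>\alpha$ appears directly in the bound for it. The inequality $\min(s,2)\ge2-1/s$ then introduces the second sample and the truncation together. Apart from standard measure theory, no result from the literature is used.

## 1.4 Organization of the paper

Section 2 contains the whole proof. Section 3 derives the forms of the bound that are used in learning, and section 4 concludes. Measurability is dealt with in the appendix.

## 1.5 Notational conventions

For $\vec z,\vec z\,'\in Z^m$, their concatenation is $\vec z\vec z\,'\in Z^{2m}$. We write $\mathbf E'$ for expectation over $\vec z\,'$ drawn from $P^m$, with $\vec z$ held fixed. A *swap* $\sigma$ acts on sequences of length $2m$ by exchanging entries $i$ and $m+i$ for each $i$ in some subset of $\{1,\dots,m\}$. We write $\mathbf E_\sigma$ for the average over all $2^m$ swaps. Every swap preserves the measure $P^{2m}$ and the distance $d_{L^1}$.

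# 2 Proof of the main theorem

We prove the following strengthening of Theorem 1.

**Theorem 2** *Let $\mathbf F$ be a permissible class of functions from $Z$ into $[0,M]$, and let $\nu>0$, $0<\alpha<1$, $m\ge1$ and $\epsilon\ge0$. Then, with $\vec w$ drawn from $P^{2m}$,*

$$p(\alpha,\nu,m)\le2\,\mathbf E\min\left(\mathcal N(\epsilon,\mathbf F_{|\vec w})\exp\left(-\frac{\alpha(\alpha\nu-4\epsilon)m}{(1-\alpha^2)M}\right),\,1\right).$$

Dividing the functions, $\nu$ and $\epsilon$ by $M$ changes neither side, so in this section we take $M=1$. We put $c=\alpha m/(1-\alpha^2)$.

**Definition 1** *For $a\in\{\alpha,-\alpha\}$ let $q_a=(1+a)/(1-a)$. The* weight *of $\vec x\in\Re^{2m}$ is*

$$W_a(\vec x)=\prod_{i=1}^m\frac{2\,q_a^{x_i}}{q_a^{x_i}+q_a^{x_{m+i}}}=\prod_{i=1}^m\frac{2}{1+q_a^{\,x_{m+i}-x_i}}.$$

The first lemma says that a set with a small cover has small weights on average.

**Lemma 1** *For any nonempty $T\subset\Re^{2m}$,*

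$$\mathbf E_\sigma\sup_{a=\pm\alpha,\ \vec x\in T}W_a(\sigma\vec x)\le2\,\mathcal N(\epsilon,T)\,e^{4c\epsilon}.$$

**Proof.** The $i$th factor of $W_a$ and its swapped version add up to 2, and the $m$ pairs are swapped independently. Hence $\mathbf E_\sigma W_a(\sigma\vec y)=1$ for every $\vec y\in\Re^{2m}$.

Changing one coordinate by $t$ multiplies $W_a$ by at most $q_\alpha^{|t|}$, and

$$\ln q_\alpha=\int_0^\alpha\frac{2\,du}{1-u^2}\le\frac{2\alpha}{1-\alpha^2}=\frac{2c}{m}.$$

If $d_{L^1}(\vec x,\vec y)\le\epsilon$, the coordinates differ by at most $2m\epsilon$ in total, so $W_a(\sigma\vec x)\le e^{4c\epsilon}W_a(\sigma\vec y)$. Thus for any $\epsilon$-cover $C$ of $T$, the supremum is at most $e^{4c\epsilon}\sum_{a=\pm\alpha}\sum_{\vec y\in C}W_a(\sigma\vec y)$. The average of this over $\sigma$ is $2|C|e^{4c\epsilon}$. □

The second lemma says that a badly estimated function has a large weight, in the sense of the harmonic mean.

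**Lemma 2** *Let $f:Z\to[0,1]$ be measurable, let $\vec z\in Z^m$, and put $r=\widehat{\mathbf E}_{\vec z}(f)$ and $\mu=\mathbf E(f)$. Suppose that $d_\nu(r,\mu)>\alpha$, and let $a=\pm\alpha$ have the sign of $r-\mu$. Then*

$$\mathbf E'\frac1{W_a(f_{|\vec z\vec z\,'})}\le e^{-c\alpha\nu}.$$

**Proof.** For $u,v\in[0,1]$ we have

$$\frac{1+q_a^{\,v-u}}2\le1+\frac{av}{1-a}-\frac{au}{1+a}.\tag{1}$$

Indeed, the left side is convex in $(u,v)$ and the right side is affine, so it is enough to check the four corners. At $(0,0)$, $(0,1)$ and $(1,0)$ the two sides agree, with values $1$, $1/(1-a)$ and $1/(1+a)$. At $(1,1)$ the inequality reads $1\le1+2a^2/(1-a^2)$.

Using independence, then (1), then $1+t\le e^t$, we get

$$\begin{aligned}
\mathbf E'\frac1{W_a(f_{|\vec z\vec z\,'})}
&=\prod_{i=1}^m\mathbf E'\,\frac{1+q_a^{\,f(z_i')-f(z_i)}}2
\le\prod_{i=1}^m\left(1+\frac{a\mu}{1-a}-\frac{af(z_i)}{1+a}\right)\\
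&\le\exp\left(\frac{ma\mu}{1-a}-\frac{mar}{1+a}\right)
=\exp\Big(-c\big(|r-\mu|-\alpha(r+\mu)\big)\Big).
\end{aligned}$$

The hypothesis $d_\nu(r,\mu)>\alpha$ says exactly that $|r-\mu|-\alpha(r+\mu)>\alpha\nu$. □

**Proof of Theorem 2.** For $\vec w\in Z^{2m}$ define the positive number

$$S(\vec w)=e^{-c\alpha\nu}\sup_{a=\pm\alpha,\ f\in\mathbf F}W_a(f_{|\vec w}).$$

Let $\vec z$ lie in the event defining $p(\alpha,\nu,m)$. By Lemma 2, $\mathbf E'(1/S(\vec z\vec z\,'))\le1$. Since $\min(s,2)\ge2-1/s$ for all $s>0$, it follows that $\mathbf E'\min(S(\vec z\vec z\,'),2)\ge1$. For all other $\vec z$ this expectation is nonnegative. Integrating over $\vec z$ gives the first step in

$$\begin{aligned}
p(\alpha,\nu,m)&\le\mathbf E\min\big(S(\vec w),2\big)\\
&=\mathbf E\,\mathbf E_\sigma\min\big(S(\sigma\vec w),2\big)&&\text{(swaps preserve }P^{2m}\text{)}\\
&\le\mathbf E\min\big(\mathbf E_\sigma S(\sigma\vec w),2\big)\\
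&\le\mathbf E\min\big(2\mathcal N(\epsilon,\mathbf F_{|\vec w})\,e^{-c(\alpha\nu-4\epsilon)},2\big)&&\text{(Lemma 1 with }T=\mathbf F_{|\vec w}\text{)}.
\end{aligned}$$

This is the required bound. □

# 3 Some consequences for empirical estimates

We return to a general range $[0,M]$, and first read off Haussler's two bounds.

**Corollary 1** *Under the assumptions of Theorem 2,*

$$p(\alpha,\nu,m)\le2\,\mathbf E\min\left(\mathcal N(\alpha\nu/8,\mathbf F_{|\vec w})\,e^{-\alpha^2\nu m/2M},\,1\right).\tag{2}$$

*If $\mathbf F_{|\vec w}$ is finite for every $\vec w\in Z^{2m}$, then also*

$$p(\alpha,\nu,m)\le2\,\mathbf E\min\left(|\mathbf F_{|\vec w}|\,e^{-\alpha^2\nu m/M},\,1\right).$$

*In particular, Theorem 1 holds.*

**Proof.** Take $\epsilon=\alpha\nu/8$ and $\epsilon=0$ in Theorem 2, and use $1-\alpha^2\le1$. □

Theorem 2 of [Hau92] is the bound $4\mathbf E(\mathcal N(\alpha\nu/8,\mathbf F_{|\vec z}))e^{-\alpha^2\nu m/16M}$, in which $\vec z$ has length $m$. It is derived there by substituting $m/2$ for $m$. That substitution also changes the sample size in $p(\alpha,\nu,m)$, so we give a different derivation, which makes use of the truncation.

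**Corollary 2** *Under the assumptions of Theorem 2, with $\vec z$ drawn from $P^m$,*

$$p(\alpha,\nu,m)\le2\,\mathbf E\big(\mathcal N(\alpha\nu/8,\mathbf F_{|\vec z})\big)\,e^{-\alpha^2\nu m/4M}.$$

**Proof.** Write $N(\vec z)=\mathcal N(\alpha\nu/8,\mathbf F_{|\vec z})$ for samples of either length. The Cartesian product of covers of $\mathbf F_{|\vec z}$ and $\mathbf F_{|\vec z\,'}$ is a cover of $\mathbf F_{|\vec z\vec z\,'}$ with the same radius, so $N(\vec z\vec z\,')\le N(\vec z)N(\vec z\,')$. Applying $\min(t,1)\le\sqrt t$ in (2), and using the independence of $\vec z$ and $\vec z\,'$, we obtain

$$p(\alpha,\nu,m)\le2\left(\mathbf E\sqrt{N(\vec z)}\right)^2e^{-\alpha^2\nu m/4M}\le2\,\mathbf E(N(\vec z))\,e^{-\alpha^2\nu m/4M}.\qquad\square$$

In learning applications, $\mathbf F$ consists of the loss functions of the decision rules, and one usually has a bound on the covering numbers that holds for every sample.

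**Corollary 3** *Under the assumptions of Theorem 2, suppose that $\mathcal N(\alpha\nu/8,\mathbf F_{|\vec w})\le K$ for all $\vec w\in Z^{2m}$, and let $0<\delta<1$. Then $p(\alpha,\nu,m)\le\delta$ for every $P$, provided that*

$$m\ge\frac{2M}{\alpha^2\nu}\left(\ln K+\ln\frac2\delta\right).$$

**Proof.** By (2), $p(\alpha,\nu,m)\le2Ke^{-\alpha^2\nu m/2M}$. □

The pseudo dimension and capacity estimates in sections 4 to 7 of [Hau92] supply such values of $K$, and can be used here unchanged.

# 4 Conclusion

The original proof of Theorem 1 needs one tail inequality for the second sample and another for the swaps. Normalizing the weight pair by pair turns the estimate for the swaps into an identity. Taking the reciprocal turns the estimate for the second sample into the affine bound (1). Both directions of deviation, all sample sizes and both parts of the theorem are then covered by one argument.

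Like the original, this proof is for bounded functions and independent examples, and it uses a cover at a single scale. It therefore does not remove the logarithmic factor in sample size that chaining removes [LLS01, CM20]. It would be interesting to know whether the same weights can simplify those arguments too.

# 5 Appendix: permissible classes and measurability

Following [Hau92], the class $\mathbf F$ is *permissible* if $\mathbf F=\{f(\cdot,t):t\in I\}$, where $I$ is a Borel subset of a compact metric space and $f$ is jointly measurable on $Z\times I$. Probabilities on $Z^n$ refer to the completion of $P^n$.

We use the measurable projection theorem in the following form (see [Pol84], Appendix C). *If $(\Omega,\mathcal E,Q)$ is a complete probability space and $I$ is as above, then the projection onto $\Omega$ of any set in the product $\sigma$-algebra $\mathcal E\times\mathcal B(I)$ belongs to $\mathcal E$.* Consequently, the supremum over $t\in I$ of a jointly measurable function is measurable.

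The map $t\mapsto\mathbf E(f(\cdot,t))$ is Borel by Fubini's theorem. Hence the event defining $p(\alpha,\nu,m)$ is measurable. So are the bounded function $S$ and each of its sections $\vec z\,'\mapsto S(\vec z\vec z\,')$, and Fubini's theorem applies to $\min(S,2)$. Lemma 2 is used only for one fixed $\vec z$ at a time, so no measurable choice of $f$ is required.

The covering numbers are measurable as well. For $C=(\vec y_1,\dots,\vec y_k)\in([0,M]^n)^k$ let

$$g(\vec z,C)=\sup_{f\in\mathbf F}\ \min_{j\le k}d_{L^1}(f_{|\vec z},\vec y_j).$$

This function is measurable in $\vec z$ and Lipschitz in $C$. Clipping the coordinates of a cover to $[0,M]$ leaves it a cover of $\mathbf F_{|\vec z}$. By compactness, therefore, $\mathcal N(\epsilon,\mathbf F_{|\vec z})\le k$ if and only if $\inf_C g(\vec z,C)\le\epsilon$. The infimum may be taken over a fixed countable dense set, so this event is measurable for every $\epsilon\ge0$.
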